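# How Many Rankings Does Plackett–Luce Distillation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *expected Plackett–Luce (EPL)* distillation loss averages over all $L!$ rankings of $L$ classes. The recent *PL-KD* loss estimates it with one sampled ranking. We ask whether sampling can be avoided: how well can $m$ *fixed*, weighted rankings reproduce the excess EPL loss, multiplicatively and for *every* student? We show that the best worst-case factor is of order $\max\{1,\log L/\log(2+m/\log L)\}$ for all $L$ and $m$, with leading constant $1$ as $m/\log L\to\infty$. Thus, $\log L$ rankings improve on one by at most a constant factor, while $L^\gamma$ rankings achieve exactly $1/\gamma$ in the limit. For one ranking, we give a closed-form correction of ListMLE that sandwiches the excess EPL loss with the sharp constants $1/2$ and $1+\frac12+\dots+\frac1{L-1}$, however small the teacher's probabilities. For many rankings, the optimum is reached by *clipping* the sampling noise, whereas reusing ordinary samples costs at least $1/\gamma^2$.

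## 1. Introduction

Knowledge distillation (KD) [9] weights each class by its teacher probability, and so supervises unlikely classes only weakly. The ordering of these classes is nonetheless useful for out-of-distribution (OOD) detection. This led Denipitiyage et al. [6] to match the *distributions over rankings* induced by the teacher and student. Their PL-KD loss draws a ranking from the teacher, and adds up the KD losses on its suffixes. Its expectation is the EPL loss.

Related methods use a ranking that is fixed before training, such as the teacher's sorted order [3, 6]. This suggests a question: *how many fixed rankings does it take to stand in for all $L!$?* The sandwich bound in [6, Proposition 1] does not answer this. Its two sides differ by the reciprocal of the smallest teacher probability. It also compares raw losses, which include constants that have no effect on training.

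We answer the question for *regrets*, i.e., losses in excess of their minimum. Our contributions are:

(i) we determine the optimal approximation factor for every number of classes and rankings, and its leading constant when $m\gg\log L$ (§3);

(ii) we construct losses attaining this factor, including a one-ranking loss with a sharp sandwich bound (§4);

(iii) we prove the matching lower bound, and separate fresh samples from reused ones (§5).

## 2. Background and related work

### 2.1 KD, PL-KD and the EPL loss

Fix an instance, and let $p$ and $q$ be the teacher's and student's positive probabilities on $[L]$, where $L\ge2$. Write $p(S)\doteq\sum_{i\in S}p_i$ and $H_k\doteq\sum_{j\le k}1/j$. Logarithms are natural. The regret of the KD loss restricted to a non-empty set $S$ is

$$\mathrm{KL}_S\doteq\mathrm{KL}\big(p(\cdot\mid S)\,\|\,q(\cdot\mid S)\big).$$

This is unchanged by rescaling $p$ or $q$, so we allow unnormalised weights.

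A ranking $\pi$ has suffixes $S^\pi_k\doteq\{\pi(k),\dots,\pi(L)\}$. The Plackett–Luce distribution is $\mathrm{PL}_p(\pi)\doteq\prod_k p_{\pi(k)}/p(S_k^\pi)$, and the ListMLE loss [14] is $-\log\mathrm{PL}_q(\pi)$. The PL-KD and EPL regrets are

$$R_\pi\doteq\sum_{k=1}^L\mathrm{KL}_{S^\pi_k},\qquad R_{\rm epl}\doteq\mathrm{KL}(\mathrm{PL}_p\|\mathrm{PL}_q)=\mathbb E_{\pi\sim\mathrm{PL}_p}[R_\pi].$$

The last identity is the chain rule for KL divergence [6, Proposition 2].

### 2.2 Losses built from fixed rankings

An *$m$-ranking loss* is one whose regret is

$$R=\sum_{r=1}^m\sum_{k=1}^L\alpha_{r,k}\,\mathrm{KL}_{S_k^{\pi_r}},\qquad\alpha_{r,k}\ge0.$$

The rankings and weights may depend arbitrarily on the teacher, but not on the student. Such losses are convex in the student's logits. They include KD, and any average of $m$ PL-KD losses.

The *distortion* of $R$ is the infimum of $b/a$ over all $a,b>0$ such that

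$$a\,R_{\rm epl}\le R\le b\,R_{\rm epl}\quad\text{for every student }q.\tag{1}$$

Distortion controls the cost of training on $R$ when the student cannot match the teacher. Suppose (1) holds at each instance with $a=1$ and a common $b$. Then, over any model class, a minimiser of the average of $R$ has average EPL regret at most $b$ times the best in that class.

Let $\mathcal D(L,m)$ be the supremum, over teachers, of the infimal distortion of an $m$-ranking loss.

## 3. The price of fixing the rankings

Our main result characterises $\mathcal D$ in terms of

$$\Lambda(L,m)\doteq\max\left\{1,\ \frac{\log L}{\log(2+m/\log L)}\right\}.$$

**Proposition 1.**

*(a) There are absolute constants $c,C>0$ such that $c\,\Lambda(L,m)\le\mathcal D(L,m)\le C\,\Lambda(L,m)$ for all $L\ge2$ and $m\ge1$.*

*(b) As $m/\log L\to\infty$, we have $\mathcal D(L,m)/\Lambda(L,m)\to1$, uniformly in $L$. In particular, for $0<\gamma\le1$,*

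$$\lim_{L\to\infty}\mathcal D(L,\lceil L^\gamma\rceil)=1/\gamma .$$

Proposition 1 has two consequences. First, one ranking suffices to remove all dependence on the teacher's probabilities. Second, further progress is expensive: a constant distortion $D>1$ takes $L^{1/D+o(1)}$ rankings. Table 1 summarises the losses we analyse.

| Loss | Rankings | Worst-case distortion |
|---|---|---|
| PL-KD on a fixed ranking (§5.1) | $1$ | $\ge L-H_L$ |
| Corrected ListMLE (§4.2) | $1$ | $\le2H_{L-1}$ |
| Any one-ranking loss (§4.2) | $1$ | $\ge(1-o(1))\log L$ |
| PL-KD on reused samples (§5.2) | $\lceil L^\gamma\rceil$ | $\ge\gamma^{-2}-o(1)$ |
| Clipped clocks (§4.3) | $\lceil L^\gamma\rceil$ | $\gamma^{-1}+o(1)$, optimal |

*Table 1: Summary of fixed-ranking losses, for $0<\gamma<1$. The last two rows hold with probability tending to one.*

**Relation to existing work.** Condition (1) is modelled on spectral sparsification [4], which preserves a quadratic form for all inputs using few terms. Here the terms are not quadratic, and must lie on a few chains of sets. Min-wise independent families [5] also replace all permutations by a subfamily, but preserve a different statistic, namely the first element of each set. We know of no earlier study of $\mathcal D(L,m)$.

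## 4. Constructing losses from clocks

### 4.1 A clock representation of the EPL loss

Let $G(S)\doteq p(S)\cdot\mathrm{KL}_S$, with $G(\emptyset)=0$. Give each class a *clock* $T_i>0$, at which time it is removed, and define

$$Y(T)\doteq\int_0^\infty G(\{i:T_i>t\})\,dt.\tag{2}$$

This is a one-ranking loss. Its ranking $\pi$ sorts the clocks increasingly, and its weights are $\alpha_k=(T_{\pi(k)}-T_{\pi(k-1)})\,p(S^\pi_k)$, with $T_{\pi(0)}=0$.

Throughout, $\xi$ is a vector of independent standard exponentials, and operations on vectors are coordinatewise. The classical exponential race [15] gives $R_{\rm epl}=\mathbb E[Y(\xi/p)]$ (Lemma 8). Both of our constructions modify the noise $\xi$.

### 4.2 One ranking: a corrected ListMLE

The simplest choice replaces the noise by its mean, giving $R_\star\doteq Y(1/p)$. Label the classes so that $p_1\ge\dots\ge p_L$. Let $P_k\doteq\sum_{j\ge k}p_j$ and $\varrho_k\doteq q_k/\sum_{j\ge k}q_j$.

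**Proposition 2.**

*(a) $R_\star$ is the regret of*

$$\ell_\star\doteq\underbrace{\sum_{k<L}-\log\varrho_k}_{\text{ListMLE on the sorted ranking}}\;-\;\sum_{k<L}\frac{P_{k+1}}{p_k}\log(1-\varrho_k).$$

*(b) For every teacher and student,*

$$\boxed{\ \tfrac12\,R_\star\le R_{\rm epl}\le H_{L-1}\,R_\star.\ }$$

*Both constants are best possible for every $L$.*

*(c) There are teachers for which every one-ranking loss has distortion at least $(1-o(1))\log L$. This holds even if (1) is required only in an arbitrarily small neighbourhood of $q=p$.*

The first sum in $\ell_\star$ is the instance-level RankOOD loss of [6], which rewards ever larger margins. The second sum moves its minimiser to the teacher. The whole loss costs one sort and $O(L)$ further operations.

For illustration, consider students B, C and D in the worked example of [6]. Their EPL regrets are $(0.45,0.54,0.50)$. Their regrets under $\ell_\star$ are $(0.59,0.59,0.57)$, while under KD they are $(0.11,0.09,0.23)$.

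**Relation to existing work.** The variables $\varrho_k$ appear in [6, Appendix D], where they serve to compare KD with ListMLE. Decoupled KD [16] reweights one binary split of the KD loss. PLD [3] reweights the terms of ListMLE, but has no counterpart of the second sum. The closest bound we know is due to Goswami [8, Theorem 5.5], who compares the Plackett–Luce Fisher information with a pairwise Laplacian to within a factor $L-1$. That comparison is local to $q=p$. Part (b) uses a different comparator, holds for all $q$, and loses only a factor $2H_{L-1}$.

### 4.3 Many rankings: clipped clocks

Draw independent copies $\xi^1,\dots,\xi^m$ of the noise, and clip them at a level $s$:

$$\hat R\doteq\frac1m\sum_{r=1}^mY\big(\min\{\xi^r,s\}/p\big).$$

**Proposition 3.** *For each $\epsilon\in(0,1/2)$ there is $K_0$ with the following property. Suppose $K\doteq m/\log L\ge K_0$, and set $s=(1-\epsilon)\log K$. Then, with probability at least $1-\epsilon$, for all teachers and students simultaneously,*

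$$\frac{(1-\epsilon)^2}{(1+\epsilon)\max\{1,(\log L)/s\}}\,R_{\rm epl}\le\hat R\le(1+\epsilon)\,R_{\rm epl}.$$

Thus, a single $m\times L$ table of noise serves every training example, at every temperature.

Both constructions rest on the same observation: $G(S)$ is a mixture of functions $\min\{u(S),v(S)\}$, with $u,v$ non-negative and additive (Lemma 7). This is a subset version of a standard integral representation of KL divergence [10, 12].

## 5. Fixed rankings cannot replace sampling

### 5.1 On the limits of fixed rankings

The *two-level teacher* has a set $\mathcal H$ of $n=\lfloor L/\log^3L\rfloor$ head classes of weight $1$. Its other $N=L-n$ classes have weight $\tau=1/\log^2L$.

**Proposition 4.** *For each $\epsilon\in(0,1/4]$ there is $L_0$ such that, for all $L\ge L_0$ and $m\ge1$, every $m$-ranking loss for the two-level teacher has distortion at least*

$$\frac{(1-\epsilon)^4\log L}{\log(44\epsilon^{-3})+\log(2+m/\log L)}.$$

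The hard students over-predict a set $A$ of classes: $q_i^{A,M}\doteq p_i\,e^{M\mathbf 1[i\in A]}$. For these, $\mathrm{KL}_S=\log(1-x+xe^M)-Mx$, where $x=p(A\mid S)$. Hence,

$$\lim_{M\to\infty}\mathrm{KL}_S/M=\mathbf 1[S\cap A\ne\emptyset]\cdot\big(1-p(A\mid S)\big).\tag{3}$$

For any regret $R$, call $\dot R(A)\doteq\lim_{M\to\infty}R/M$ its *slope* at $A$. Slopes inherit (1).

As a first use of (3), take a uniform teacher and a fixed ranking $\pi$. The singletons $\{\pi(1)\}$ and $\{\pi(L)\}$ have equal EPL slopes, by symmetry. Their slopes under $R_\pi$ are $1-1/L$ and $L-H_L$. This gives the first row of Table 1.

For the two-level teacher, the EPL slope at $A\subseteq\mathcal H$ is nearly proportional to $H_{|A|}$. A ranking, however, essentially records only the position of the *last* member of $A$. An $m$-ranking loss must therefore estimate $\log|A|$ by a sum of $m$ maxima. LogLog counting [7] does this for one fixed set. We quantify how badly it must fail over all sets at once (Lemma 12).

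### 5.2 On fresh versus reused samples

For a student chosen before the rankings are drawn, the dependence on $L$ disappears.

**Proposition 5.** *Let $q\ne p$ and $\pi\sim\mathrm{PL}_p$. Then*

$$\mathbb V[R_\pi]\le R_{\rm epl}^2,\qquad\mathbb P(R_\pi\le\delta R_{\rm epl})\le\delta\quad\text{for all }\delta>0.$$

*The constant $1$ in the variance bound cannot be improved uniformly in $L$.*

Thus, $1/\epsilon^2$ fresh rankings give relative standard error at most $\epsilon$. It is tempting to draw such a sample once and keep it. This squares the optimal distortion, or worse.

**Proposition 6.** *Let $0<\gamma<1$, and draw $m=\lceil L^\gamma\rceil$ independent rankings from the two-level teacher. With probability tending to one, $\bar R\doteq\frac1m\sum_rR_{\pi_r}$ has distortion at least $\gamma^{-2}-o(1)$.*

Intuitively, a reused sample errs in both directions. It under-penalises the many head classes that never come late, and over-penalises the few that come last. Clipping removes the second error.

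**Relation to existing work.** Distillation with sampled rankings was studied by Reddi et al. [11]. Amini et al. [2] show that Rao–Blackwellised KL estimators, of which $R_\pi$ is an instance, have no more variance than plain Monte Carlo. Proposition 5 bounds the variance by the squared mean. Its proof follows a known principle for processes whose expected remaining cost can only decrease; see Aldous [1].

## 6. Conclusion and future work

We have determined how well fixed rankings approximate the EPL regret. One weighted ranking comes within a logarithmic factor, while a constant factor requires polynomially many. These are worst-case statements about losses, and we have not tested whether $\ell_\star$ matches PL-KD in OOD detection. For $m>1$, our lower bound uses students far from the teacher, so the trade-off under bounded logit errors remains open. So does the leading constant of $\mathcal D(L,1)/\log L$, which Proposition 2 places between $1$ and $2$.

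## A. Proofs of main results

The lemmas used below are proved in Appendix B, independently of the propositions.

### Proof of Proposition 1

Write $K=m/\log L$. For (b), Proposition 3 gives

$$\mathcal D\le\frac{(1+\epsilon)^2}{(1-\epsilon)^2}\max\left\{1,\frac{\log L}{(1-\epsilon)\log K}\right\}\quad\text{for }K\ge K_0(\epsilon).$$

As $\epsilon$ is arbitrary, $\limsup\mathcal D/\Lambda\le1$ along any sequence with $K\to\infty$. For the reverse bound, terms with $\Lambda=1$ are covered by $\mathcal D\ge1$. The other terms have $L>2+K\to\infty$, so Proposition 4 gives $\liminf\mathcal D/\Lambda\ge(1-\epsilon)^4$ for every $\epsilon$.

For (a), the upper bound follows from (b) when $K$ exceeds an absolute constant. Otherwise, Proposition 2 gives $\mathcal D\le2H_{L-1}=O(\Lambda)$. The lower bound follows from $\mathcal D\ge1$ and Proposition 4 with $\epsilon=1/4$, since $\Lambda$ is bounded for $L<L_0$. ∎

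### Proof of Proposition 2

*Part (a).* For $k<L$, let $\Delta_k\doteq G(\{k,\dots,L\})-G(\{k+1,\dots,L\})$. Expanding with (4) below,

$$\Delta_k=p_k\log\frac{p_k/P_k}{\varrho_k}+P_{k+1}\log\frac{P_{k+1}/P_k}{1-\varrho_k}.$$

The set $\{i:1/p_i>t\}$ is a suffix of the sorted ranking, so its $G$-value is $\sum_{k<L}\Delta_k\mathbf 1[1/p_k>t]$. Integrating gives $R_\star=\sum_{k<L}\Delta_k/p_k=\ell_\star(q)-\ell_\star(p)$.

*Part (b), inequalities.* The lower bound follows from Lemmas 8 and 9, since $\mathbb E\min\{\xi_1,\xi_2\}=1/2$.

For the upper bound, let $T=\xi/p$. Enlarge $\{i:T_i>t\}$ to the smallest sorted suffix containing it. As $G$ is monotone (Lemma 7),

$$G(\{i:T_i>t\})\le\sum_{k<L}\Delta_k\,\mathbf 1\Big[\max_{i\le k}T_i>t\Big].$$

Now integrate and take expectations. We have $\Delta_k\ge0$ and $\mathbb E\max_{i\le k}T_i\le\mathbb E\max_{i\le k}\xi_i/p_k=H_k/p_k$. Thus, $R_{\rm epl}\le\sum_{k<L}H_k\Delta_k/p_k\le H_{L-1}R_\star$.

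*Part (b), sharpness.* First take $p=(1,\dots,1,\eta,\eta)$ and $q=(1,\dots,1,\eta/2,3\eta/2)$. Let $\kappa=\mathrm{KL}_{\{L-1,L\}}$, which does not depend on $\eta$. Only $\Delta_{L-1}$ is non-zero, and $R_\star=2\kappa$. As $\eta\to0$, the set $\{L-1,L\}$ is a suffix with probability tending to one, and $\mathrm{KL}_S\to0$ for every other $S$. Hence $R_{\rm epl}\to\kappa$.

Next take $p=(1,\dots,1,\eta)$ and $q=(1,\dots,1,2\eta)$. If $S$ comprises class $L$ and $j\ge1$ others, then

$$G(S)=(j+\eta)\log\frac{j+2\eta}{j+\eta}-\eta\log2\sim(1-\log2)\,\eta\quad\text{as }\eta\to0.$$

Otherwise $G(S)=0$. Since $R_\star=G([L])$, we get $R_{\rm epl}/R_\star\sim\mathbb E\min\{\xi_L/\eta,\max_{i<L}\xi_i\}\to H_{L-1}$.

*Part (c).* Take a set $B$ of $\lfloor L/2\rfloor$ classes of weight $1$, and let the other classes share a total weight of $1$ equally. For the student $q^{A,M}$, as $M\to0$,

$$G(S)=\frac{M^2}2\cdot\frac{p(S\cap A)\,p(S\setminus A)}{p(S)}+o(M^2).$$

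Let $Q(A)$ and $Q_{\rm epl}(A)$ be the coefficients of $M^2/2$ in a given one-ranking regret and in $R_{\rm epl}$. Let $i$ be the last member of $B$ in the ranking.

Any suffix with $h\ge1$ members of $B$ contains $i$. If its other members have total weight $w\le1$, then $hw\le h-1+w$. Comparing suffix by suffix gives $Q(B)\le Q(\{i\})$. Hence (1) forces $b/a\ge Q_{\rm epl}(B)/Q_{\rm epl}(\{i\})$.

By Lemma 8, $Q_{\rm epl}(\{i\})\le\mathbb E\xi_i=1$, and

$$Q_{\rm epl}(B)=\int_0^\infty\mathbb E\Big[\frac{h_tw_t}{h_t+w_t}\Big]dt.$$

Here $h_t$ and $w_t$ are the surviving weights inside and outside $B$, and $0/0=0$. The integrand is non-increasing in $t$. At $t=(1-\delta)\log L$, for any fixed $\delta\in(0,1)$, we have $h_t\to\infty$ and $w_t\to1$ in probability. Thus $Q_{\rm epl}(B)\ge(1-o(1))\log L$. ∎

### Proof of Proposition 3

Take $K_0$ large enough that $s\ge1$ and $K^\epsilon\ge4$. Let $R_s\doteq\mathbb E[Y(\min\{\xi,s\}/p)]$. By Lemma 9,

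$$R_s\ge\tfrac12(1-e^{-2s})R_\star\ge R_\star/3.$$

*Clipping error.* Monotonicity of $Y$ gives $R_s\le R_{\rm epl}$. Let $\lambda=(1+\epsilon)\max\{s,\log L\}$ and $\xi_{\max}=\max_i\xi_i$. If $\xi_{\max}\le\lambda$, then $\xi\le(\lambda/s)\min\{\xi,s\}$. In all cases, $Y(\xi/p)\le\xi_{\max}R_\star$. By Lemma 8,

$$R_{\rm epl}\le\frac\lambda sR_s+\mathbb E\big[\xi_{\max}\mathbf 1[\xi_{\max}>\lambda]\big]\,R_\star.$$

The expectation is at most $L(\lambda+1)e^{-\lambda}\le(\lambda+1)e^{-\epsilon\lambda/(1+\epsilon)}$. Since $\lambda\ge s$, this is at most $\epsilon/2$ for large $K_0$. Using $R_\star\le2R_{\rm epl}$, we conclude that

$$(1-\epsilon)\frac s\lambda R_{\rm epl}\le R_s\le R_{\rm epl}.$$

*Sampling error.* Let $Z$ be as in Lemma 10. It depends on neither $p$ nor $q$. Fix $t$, and put $V_t=\{i:p_it<s\}$. The survivors in run $r$ are $S^r=\{i\in V_t:\xi_i^r>p_it\}$.

For each $c$, restrict the vectors $u^c,v^c$ of Lemma 7 to $V_t$, and let $g_c=\min\{u^c(V_t),v^c(V_t)\}$. If $g_c=0$, this $c$ contributes nothing. Otherwise, divide both vectors by $g_c$, and swap them if necessary so that the first has total mass $1$. With thresholds $x_i=\min\{p_it,s\}$, they define a function in the class of Lemma 10. Multiplying back by $g_c$ and integrating over $c$,

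$$\Big|\frac1m\sum_rG(S^r)-\mathbb E\,G(S^1)\Big|\le Z\cdot G(V_t).$$

Integrating over $t$ gives $|\hat R-R_s|\le Z\cdot Y(s/p)=sZR_\star\le3sZR_s$.

Finally, $\log(8L)\le4\log L$ and $e^s=K^{1-\epsilon}$, so Lemma 10 applies and gives

$$\mathbb EZ\le16(1+s)K^{-\epsilon/2}+eK^{-(1-\epsilon)/2}.$$

For large $K_0$, we thus have $3s\,\mathbb EZ\le\epsilon^2$. By Markov's inequality, $3sZ\le\epsilon$ with probability at least $1-\epsilon$. Combining the two errors proves the claim. ∎

### Proof of Proposition 4

Suppose $R$ satisfies (1). Below, $o(1)$ refers to $L\to\infty$, uniformly in $m$ and $R$.

*Case $m\ge e^{\sqrt{\log L}}$.* Let $A_0$ comprise the last head class of each ranking, so that $|A_0|\le m$. Any suffix that meets $\mathcal H$ also meets $A_0$. By (3), $\dot R(\mathcal H)\le\dot R(A_0)$. Lemma 11 then gives

$$b/a\ge\dot R_{\rm epl}(\mathcal H)/\dot R_{\rm epl}(A_0)\ge(1-o(1))\,H_n/H_m.$$

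In this range, $H_n\sim\log L$ and $H_m\le(1+o(1))\log(2+m/\log L)$, which suffices.

*Case $m<e^{\sqrt{\log L}}$.* Let $j=\lfloor n/(2m)\rfloor$, and discard the last $j$ head classes of every ranking. At least $n/2$ head classes remain. Choose a set $U$ of $\lfloor j/\log L\rfloor$ of them, so that $\log|U|\sim\log L$.

A suffix $S$ that meets $U$ contains at least $j$ head classes. Hence $p(A\mid S)\le1/\log L$ for all $A\subseteq U$. By (3), uniformly over non-empty $A\subseteq U$,

$$\dot R(A)\sim\sum_{r,k}\alpha_{r,k}\mathbf 1[S_k^{\pi_r}\cap A\ne\emptyset]=\sum_r\max_{i\in A}x_{i,r},\qquad x_{i,r}\doteq\sum_k\alpha_{r,k}\mathbf 1[i\in S_k^{\pi_r}].$$

The equality holds because the suffixes of a ranking are nested. By (1) and Lemma 11, a rescaling of $x$ satisfies the hypothesis of Lemma 12 with $D=(1+o(1))\,b/a$. That lemma gives the claim, since $1+m/\log|U|\le2(2+m/\log L)$ for large $L$. ∎

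### Proof of Proposition 5

Let $\mu=R_{\rm epl}$. By Lemma 8, the EPL regret of the restrictions of $p,q$ to a set $S$ is

$$\mathbb E\int_0^\infty G(S\cap\{i:\xi_i/p_i>t\})\,dt.$$

This is at most $\mu$, as $G$ is monotone. Given its first $k-1$ entries $\pi_{<k}$, the rest of $\pi$ is Plackett–Luce on $S_k^\pi$. Writing $d_k=\mathrm{KL}_{S^\pi_k}$, we thus have $\mathbb E[\sum_{j\ge k}d_j\mid\pi_{<k}]\le\mu$.

Fix $y\ge0$, and let $\kappa$ be the first $k$, if any, with $d_1+\dots+d_k>y$. The event $\{\kappa=k\}$ is determined by $\pi_{<k}$, and on it $R_\pi-y\le\sum_{j\ge k}d_j$. Summing over $k$,

$$\mathbb E(R_\pi-y)_+\le\mu\,\mathbb P(R_\pi>y).$$

Integrating over $y$ gives $\mathbb ER_\pi^2\le2\mu^2$. The left side is also at least $\mu-y$, and taking $y=\delta\mu$ gives the second claim.

For sharpness, give class $1$ weight $1$, and let the other classes share weight $w$ equally. By (3), $\dot R_\pi(\{1\})=\sum_{k\le J}(1-1/p(S^\pi_k))$, where $J$ is the position of class $1$. As $L\to\infty$, $J$ converges in law to a geometric variable with success probability $1/(1+w)$, by which it is also stochastically dominated. Each summand lies in $[0,1]$ and tends to $w/(1+w)$. The ratio of variance to squared mean therefore tends to that of the geometric variable, namely $w/(1+w)$. Now let $w\to\infty$. ∎

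### Proof of Proposition 6

Generate the rankings from independent exponential clocks, and write $\varphi$ for the slope of $\bar R$. All asymptotics below hold in probability.

*Over-penalisation.* Letting $M\to\infty$ in Proposition 5 shows that $\varphi(\mathcal H)$ has variance at most $\dot R_{\rm epl}(\mathcal H)^2/m$. With $A_0$ as in the proof of Proposition 4, Lemma 11 gives

$$\varphi(A_0)\ge\varphi(\mathcal H)\sim N\tau\log L,\qquad\dot R_{\rm epl}(A_0)\le(\gamma+o(1))N\tau\log L.$$

*Under-penalisation.* Let $A_1$ comprise the head classes whose clock is at most $\log m$ in every run. Each head class belongs to $A_1$ independently, with probability $(1-1/m)^m\to1/e$. Thus $\dot R_{\rm epl}(A_1)\sim N\tau\log L$.

In each run, the number of suffixes meeting $A_1$ is at most the number of clocks not exceeding $\log m$. Over all runs, the non-head classes contribute a $\mathrm{Binomial}(mN,1-e^{-\tau\log m})$ number of such clocks. By (3),

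$$\varphi(A_1)\le n+(1+o(1))N\tau\log m=(\gamma+o(1))N\tau\log L.$$

Hence (1) forces $b\ge1/\gamma-o(1)$ and $a\le\gamma+o(1)$. ∎

## B. Additional helper results

### B.1 Properties of the clock representation

**Lemma 7.** *For $c\in\mathbb R$, let $u_i^c=(e^cq_i-p_i)_+$ and $v_i^c=(p_i-e^cq_i)_+$. Then*

$$G(S)=\int_{\mathbb R}\min\{u^c(S),v^c(S)\}\,dc.$$

*In particular, $G$ is monotone under inclusion.*

*Proof.* For non-empty $S$, by definition,

$$G(S)=\sum_{i\in S}p_i\log\frac{p_i}{q_i}-p(S)\log\frac{p(S)}{q(S)}.\tag{4}$$

Since $\min\{u,v\}=v-(v-u)_+$, the integrand equals $\sum_{i\in S}(p_i-e^cq_i)_+-(p(S)-e^cq(S))_+$. For $a,b>0$ and large $C$,

$$\int_{-C}^\infty(a-e^cb)_+\,dc=a\log(a/b)+(C-1)a+e^{-C}b.$$

The terms linear in $(a,b)$ cancel, leaving (4). ∎

**Lemma 8.** *$Y$ is non-decreasing in each clock, and $Y(\lambda T)=\lambda Y(T)$ for $\lambda>0$. Further, $R_{\rm epl}=\mathbb E[Y(\xi/p)]$.*

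*Proof.* The first two claims follow from (2) and Lemma 7. By memorylessness, the ranking $\pi$ that sorts $\xi/p$ has law $\mathrm{PL}_p$. Given $\pi$, the $k$-th spacing between clocks is exponential with rate $p(S_k^\pi)$. Each weight $\alpha_k$ thus has conditional mean $1$, and so $\mathbb E[Y(\xi/p)\mid\pi]=R_\pi$. ∎

**Lemma 9.** *If $\zeta_1,\dots,\zeta_L$ are i.i.d. and positive, then $\mathbb E[Y(\zeta/p)]\ge\mathbb E[\min\{\zeta_1,\zeta_2\}]\cdot Y(1/p)$.*

*Proof.* Assume $p_1\ge\dots\ge p_L$. Fix $c$, and write $u=u^c$ and $v=v^c$. We use the monotone coupling of $u$ and $v$. Lay out consecutive intervals of lengths $u_L,u_{L-1},\dots,u_1$, starting from $0$. Do the same for $v$. Let $w_{ij}$ be the length of the overlap between the intervals for $u_i$ and $v_j$. As $u_iv_i=0$, we have $w_{ii}=0$.

For every $S$,

$$\min\{u(S),v(S)\}\ge\sum_{i,j\in S}w_{ij},$$

with equality when $S=\{k,\dots,L\}$. Hence the contribution of $c$ to $Y(T)$ is at least $\sum_{i\ne j}w_{ij}\min\{T_i,T_j\}$, with equality at $T=1/p$. Now use

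$$\min\{\zeta_i/p_i,\zeta_j/p_j\}\ge\min\{\zeta_i,\zeta_j\}\cdot\min\{1/p_i,1/p_j\},$$

take expectations, and integrate over $c$. ∎

### B.2 A uniform convergence bound

**Lemma 10.** *Let $s\ge1$ and $m\ge e^s\log(8L)$. Let $\mathcal F$ comprise the functions*

$$f_{x,u,v}(\xi)=\min\{u(S_x),v(S_x)\},\qquad S_x\doteq\{i:\xi_i>x_i\},$$

*where $x\in[0,s]^L$, $u,v\in\mathbb R_+^L$ and $u([L])\le1$. Then $Z\doteq\sup_{f\in\mathcal F}|\frac1m\sum_rf(\xi^r)-\mathbb Ef|$ satisfies*

$$\mathbb EZ\le8(1+s)\sqrt{e^s\log(8L)/m}+e^{1-s/2}.$$

*Proof.* Let $\mathcal F_0$ be the subclass with $\sum_iv_ie^{-x_i}\le s$, and let $Z_0$ be the corresponding supremum.

*Reduction to $\mathcal F_0$.* Capping each $v_i$ at $1$ leaves $f_{x,u,v}$ unchanged. If $\sum_iv_ie^{-x_i}$ still exceeds $s$, scale $v$ down to $v'$ so that this sum equals $s$. Then $f_{x,u,v'}\le f_{x,u,v}\le f_{x,u,u}$, and the outer two functions lie in $\mathcal F_0$. Their means differ by at most

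$$\mathbb P\big(v'(S_x)<1\big)\le e\,\mathbb Ee^{-v'(S_x)}=e\prod_i\big(1-e^{-x_i}(1-e^{-v_i'})\big)\le e^{1-s/2},$$

since $1-e^{-y}\ge y/2$ on $[0,1]$. Therefore $Z\le Z_0+e^{1-s/2}$.

*Symmetrisation.* Let $\sigma_r$ be independent random signs, and for a class $\mathcal G$ put $\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\sum_r\sigma_rg(\xi^r)$. We use two standard facts [13, Lemmas 26.2 and 26.9]. First, $\mathbb E\sup_g\pm\sum_r(g(\xi^r)-\mathbb Eg)\le2\,\mathrm{Rad}(\mathcal G)$ for either sign. Second, composing with a $1$-Lipschitz function does not increase $\mathrm{Rad}$. Define

$$M_i(y)=e^y\sum_r\sigma_r\mathbf 1[\xi_i^r>y],\qquad W=\max_i\sup_{0\le y\le s}|M_i(y)|.$$

For parameters in $\mathcal F_0$, with $S^r_x=\{i:\xi_i^r>x_i\}$,

$$\sum_r\sigma_r\,(u\pm v)(S_x^r)=\sum_i(u_i\pm v_i)e^{-x_i}M_i(x_i)\le(1+s)W.$$

Writing $\min\{a,b\}=\frac12(a+b)-\frac12|a-b|$ gives $\mathrm{Rad}(\mathcal F_0)\le(1+s)\mathbb EW$. As $0\in\mathcal F_0$, both one-sided suprema are non-negative, and so $\mathbb EZ_0\le4(1+s)\mathbb EW/m$.

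*Bounding $W$.* By memorylessness, $M_i(y)$ is a right-continuous martingale in $y$. Let $0<\theta\le e^{-s}$. Since $\cosh z-1\le z^2$ on $[0,1]$,

$$\mathbb Ee^{\pm\theta M_i(s)}=\big(1+e^{-s}(\cosh(\theta e^s)-1)\big)^m\le\exp(m\theta^2e^s).$$

Doob's $L^2$ inequality, applied to the submartingales $e^{\pm\theta M_i/2}$, gives $\mathbb E\sup_{y\le s}e^{\pm\theta M_i(y)}\le4\exp(m\theta^2e^s)$. Summing over $i$ and both signs, Jensen's inequality yields

$$\mathbb EW\le\theta^{-1}\log(8L)+m\theta e^s.$$

The choice $\theta=\sqrt{\log(8L)/(me^s)}$ is at most $e^{-s}$, and gives $\mathbb EW\le2\sqrt{me^s\log(8L)}$. ∎

### B.3 Slopes and sums of maxima

**Lemma 11.** *For the two-level teacher, $\dot R_{\rm epl}(A)=(1+o(1))\,N\tau H_{|A|}$ as $L\to\infty$, uniformly over non-empty $A\subseteq\mathcal H$.*

*Proof.* Let $T=\xi/p$ and $T_A=\max_{i\in A}T_i$. By (3) and Lemma 8,

$$\dot R_{\rm epl}(A)=\sum_{j\notin A}p_j\,\mathbb E\min\{T_j,T_A\}=\sum_{j\notin A}\mathbb E\big[1-e^{-p_jT_A}\big].$$

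The variable $T_A$ is a sum of independent exponentials with rates $1,\dots,|A|$. It has mean $H_{|A|}$ and second moment at most $2H_{|A|}^2$. Using $y-y^2/2\le1-e^{-y}\le y$,

$$N\tau H_{|A|}(1-\tau H_{|A|})\le\dot R_{\rm epl}(A)\le N\tau H_{|A|}+n.$$

Finally, $\tau H_n\to0$ and $n/(N\tau)\to0$. ∎

**Lemma 12.** *Let $|U|\ge16$, $\ell=\log|U|$ and $\epsilon\in(0,1/4]$. Let $F(A)=\sum_{r=1}^m\max_{i\in A}x_{i,r}$, where $x_{i,r}\ge0$. If $H_{|A|}\le F(A)\le D\,H_{|A|}$ for all non-empty $A\subseteq U$, then*

$$D\ge\frac{(1-\epsilon)^3\,\ell}{\log(22\epsilon^{-3})+\log(1+m/\ell)}.$$

*Proof.* We find a large set whose $F$-value is nearly attained by a small subset.

*Choosing a large set.* Among sets $B\subseteq U$ with $|B|\ge\sqrt{|U|}$, choose one maximising

$$\Psi(B)=\log|B|+\frac{\epsilon\ell^2}{2F(B)}.$$

Every admissible set has $F$-value at least $\ell/2$, so the second term is at most $\epsilon\ell$. Since $\Psi(U)\ge\ell$, the maximiser has $\log|B|\ge(1-\epsilon)\ell$. Hence $\phi\doteq F(B)\ge(1-\epsilon)\ell$.

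*Its maxima are close to quantiles.* Define $\theta\le1/2$ by $1/\theta=2+4m\phi/(\epsilon^2\ell^2)$. For each $r$, let $y_r$ be the largest of the values $(x_{i,r})_{i\in B}$, and let $z_r$ be the $(\lfloor\theta|B|\rfloor+1)$-th largest.

Fix $r$, and obtain $B'$ from $B$ by deleting the $\lfloor\theta|B|\rfloor$ members with the largest $x_{i,r}$. This set is admissible, as $|B'|\ge|U|^{3/4}/2\ge\sqrt{|U|}$. Further, $F(B')\le\phi-(y_r-z_r)$. From $\Psi(B')\le\Psi(B)$,

$$\frac{\epsilon\ell^2}2\cdot\frac{y_r-z_r}{\phi^2}\le\frac{\epsilon\ell^2}2\Big(\frac1{F(B')}-\frac1\phi\Big)\le-\log(1-\theta)\le2\theta.$$

Thus $y_r-z_r\le\epsilon\phi/m$, and so $\sum_rz_r\ge(1-\epsilon)\phi$.

*Sampling a small set.* Let $A$ comprise $k=\lceil1/(\epsilon\theta)\rceil$ independent uniform draws from $B$. For each $r$, the probability that $\max_{i\in A}x_{i,r}<z_r$ is at most $(1-\theta)^k\le e^{-1/\epsilon}\le\epsilon$. Therefore,

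$$D\,H_k\ge\mathbb EF(A)\ge(1-\epsilon)^2\phi.$$

Now $k\le2/(\epsilon\theta)\le8\epsilon^{-3}(1+m\phi/\ell^2)$ and $H_k\le1+\log k$. Hence,

$$D\ge\frac{(1-\epsilon)^2\,\phi}{\log(22\epsilon^{-3})+\log(1+m\phi/\ell^2)}.$$

The denominator is concave in $\phi$ and positive at $0$, so the ratio increases with $\phi$. Substituting $\phi\ge(1-\epsilon)\ell$ completes the proof. ∎
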